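# Metric Subregularity for Generalized Constraint Equations with Singular Solution Sets

Claude

*Autonomous unpublished manuscript*

**Abstract.** He, Yang and Zhang proved that a subsmooth generalized constraint equation is metrically subregular if the normals to its solution set have uniformly bounded multipliers. Their hypotheses force the solution set to have a convex tangent cone. We extend the theorem, in arbitrary Banach spaces, to equations whose subsmoothness breaks down along a finite chain of closed sets of solutions. On these sets we assume approximate star-shapedness and a uniform Abadie condition. For this class, the Fréchet version of the criterion is necessary and sufficient when the domain is Asplund. For analytic equations in finite dimensions, constrained to the members of a semialgebraic conical flag such as the matrix sets of bounded rank, we obtain a criterion at one point. All the equations of the flag are metrically subregular if and only if each satisfies a tangent cone inequality at the reference solution. These inequalities then give the exact moduli.

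## 1. Introduction

An error bound for an inequality $f(x)\le 0$ estimates the distance from $x$ to the solution set by a multiple of $[f(x)]_+$. Metric subregularity is the corresponding property of inclusions. Let $X,Y$ be Banach spaces, $F:X\rightrightarrows Y$ a closed multifunction, $A\subseteq X$ a closed set and $b\in Y$. The generalized constraint equation
$$b\in F(x)\quad\text{subject to } x\in A \tag{GCE}$$
has solution set $S:=A\cap F^{-1}(b)$ and residual $\varrho(x):=d(b,F(x))+d(x,A)$. It is *metrically subregular* at $a\in S$ if, for some $\tau>0$,
$$d(x,S)\le\tau\varrho(x)\quad\text{for all } x \text{ near } a. \tag{1.1}$$
The infimum of such $\tau$ is the *modulus*.

For convex data, Zheng and Ng [2] characterized (1.1) by the strong basic constraint qualification
$$N_c(S,u)\cap B_{X^*}\subseteq\tau\big(D_c^*F(u,b)(B_{Y^*})+N_c(A,u)\cap B_{X^*}\big) \tag{1.2}$$
at the solutions $u$ near $a$. In [3, 4] they replaced convexity by subsmoothness, a notion due to Aussel, Daniilidis and Thibault [5]. The main theorem of He, Yang and Zhang [1, Theorem 4.3] states that a subsmooth (GCE) satisfying (1.2) near $a$ is metrically subregular, with modulus at most $2(1+\tau)$. Under a related subsmoothness assumption, Huang, He and Wei [6] obtained constants tending to $\tau$ and a characterization in Asplund spaces. Wei, Théra and Yao gave primal characterizations for composite-convex inequalities [7] and necessary conditions for general multifunctions [8].

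The hypotheses of [1, Theorem 4.3] make $S$ itself subsmooth, so that its tangent cone at $a$ is convex. They exclude, for example, solution sets with crossing branches. Moreover, the set of matrices of rank at most $r$ is not subsmooth at a matrix of smaller rank, unless the constraint is vacuous. Criteria for arbitrary closed data exist [9, 10], but they involve points outside $S$ or limits of derivatives at such points. Error bounds for constrained equations are related to noncriticality under additional assumptions in [11], and particular rank constraints are treated in [12].

We keep the test on the solution set and allow singularities.

- Theorem 4.2 extends [1, Theorem 4.3] to equations that are subsmooth along a chain $S=S_0\supseteq\dots\supseteq S_k$. It requires (1.2) only outside $S_1$, and a uniform Abadie condition on $S_1$. The case $k=0$ contains the theorem of [1].
- Theorem 4.4 applies this to smooth systems over a conical flag of constraint sets in a Hilbert space. Sets of bounded rank carry such flags. So do finite unions of polyhedra, including sparsity and complementarity sets.
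- Theorem 4.6 treats analytic equations over semialgebraic conical flags in finite dimensions. A test at $a$ alone decides whether all equations of the flag are metrically subregular, and then gives their moduli. As remarked in [1], condition (1.2) at $a$ alone is insufficient in general.

The last two results concern all members of a flag together. Example 4.8 shows that testing only the largest member is not enough.

Measuring regularity at the scale of the distance to the next stratum is an idea from Lipschitz stratification theory [13]. Step 1 in the proof of Theorem 4.2 is the argument of [1, 4, 6]. The proof of Theorem 4.6 uses the doubling method of [14] and a Lyapunov–Schmidt reduction.

## 2. Preliminaries

We write $B_X$ for the closed unit ball and $B(a,\delta)$ for an open ball, and we put $d(x,\emptyset)=+\infty$. The space $X\times Y$ carries the sum norm. For a closed set $C$ and $u\in C$, the symbols $T(C,u)$, $\widehat N(C,u)$ and $N_c(C,u)$ denote the contingent cone, the Fréchet normal cone and the Clarke normal cone. The Clarke coderivative is
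$$D_c^*F(u,b)(v^*):=\{u^*:(u^*,-v^*)\in N_c(\mathrm{Gr}(F),(u,b))\}.$$
The *Fréchet form* of (1.2) is obtained by replacing $N_c(S,u)$ with $\widehat N(S,u)$. We also use the Lipschitz residual
$$\bar\varrho(x):=d((x,b),\mathrm{Gr}(F))+d(x,A)\le\varrho(x).$$

The first lemma is the approximate projection theorem of Zheng and Ng; see [3] and [1, Lemma 2.1].

**Lemma 2.1.** *Let $C\subseteq X$ be closed and nonempty, $x\notin C$ and $\beta\in(0,1)$. There are $u\in\mathrm{bd}(C)$ and a unit vector $u^*\in N_c(C,u)$ such that*
$$\beta\|x-u\|<\min\{d(x,C),\langle u^*,x-u\rangle\}.$$
*If $X$ is Asplund, one can take $u^*\in\widehat N(C,u)$.*

We also need a standard primal counterpart.

**Lemma 2.2.** *Let $C\subseteq X$ be closed and nonempty and let $x\notin C$. There is $u\in C$ with $\|x-u\|\le2d(x,C)$ and*
$$d(u+t(x-u),C)\ge\tfrac12t\|x-u\|\quad\forall t\in[0,1].$$

*Proof.* Ekeland's principle gives $u\in C$ such that $\rho:=\|x-u\|\le2d(x,C)$ and $\rho\le\|x-v\|+\frac13\|v-u\|$ for all $v\in C$. For $z=u+t(x-u)$ it follows that
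$$\rho\le(1-t)\rho+\|z-v\|+\tfrac13(\|z-v\|+t\rho).$$
Hence $\|z-v\|\ge t\rho/2$. □

The rest of this section is needed only for Theorem 4.6. For closed subsets of a Euclidean space, $Z_n\to Z$ means that $d(h,Z_n)\to d(h,Z)$ for every $h$. Every sequence has a convergent subsequence, possibly with empty limit [18, Chapter 4].

*Definable* means globally subanalytic [19]. Semialgebraic sets are definable, as is the restriction of an analytic map to a closed ball inside its domain. If $Z$ is closed and definable and $p\in Z$, the monotonicity theorem gives
$$(Z-p)/t\to T(Z,p)\quad\text{as } t\downarrow0. \tag{2.1}$$

A Hausdorff limit of compact sets $K_n$ from one definable family is definable and has dimension at most $\liminf\dim K_n$; see [15], and also [16]. Applying this in the one-point compactification, and then in closed balls contained in $U$, gives the following form.

**Lemma 2.3.** *Let $Z_n$ be closed members of one definable family, with $Z_n\to Z$. Then $Z$ is definable. If $U$ is an open ball and $\dim(Z_n\cap U)<m$ for all large $n$, then $\dim(Z\cap U)<m$.*

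In particular, by (2.1), $\dim T(Z,p)\le\dim(Z\cap U)$ for every open ball $U$ containing $p$.

## 3. Subsmoothness along a Chain

A *chain* is a finite sequence of closed sets
$$S=S_0\supseteq S_1\supseteq\dots\supseteq S_k\supseteq S_{k+1}=\emptyset.$$
Put $\ell_j(x):=\min\{1,d(x,S_{j+1})\}$. These functions are $1$-Lipschitz, and $\ell_k\equiv1$.

**Definition 3.1.** (GCE) is *subsmooth along the chain* at $a\in S$ if for every $\varepsilon>0$ there is $\delta>0$ with the following two properties.

(a) If $u\in(S\setminus S_1)\cap B(a,\delta)$ and $\rho=\delta\ell_0(u)$, then
$$\langle u^*,x-u\rangle-\langle v^*,y-b\rangle\le\varepsilon(\|x-u\|+\|y-b\|),\qquad\langle w^*,x'-u\rangle\le\varepsilon\|x'-u\| \tag{3.1}$$
for all $x\in B(u,\rho)$, $y\in F(x)\cap B(b,\rho)$, $x'\in A\cap B(u,\rho)$, $v^*\in B_{Y^*}$, $u^*\in D_c^*F(u,b)(v^*)\cap B_{X^*}$ and $w^*\in N_c(A,u)\cap B_{X^*}$.

(b) If $1\le j\le k$, $u\in S_j\cap B(a,\delta)$, $\|h\|\le\delta\ell_j(u)$ and $\bar\varrho(u+h)\le\delta\|h\|$, then
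$$\bar\varrho(u+th)\le\varepsilon t\|h\|\quad\forall t\in[0,1].$$

For $k=0$ this is equivalent to [1, Definition 3.1]. For $k\ge1$, the radius in (a) shrinks as $u$ approaches $S_1$. Property (b) is an approximate star-shapedness condition. It holds at $u$, for instance, when $A-u$ and $\mathrm{Gr}(F)-(u,b)$ are cones, convex or not.

**Definition 3.2.** The *uniform Abadie condition* holds on $M\subseteq S$ near $a$ if for every $\varepsilon>0$ there is $\delta>0$ such that, for $u\in M\cap B(a,\delta)$ and $\|h\|=1$,
$$\limsup_{t\downarrow0}\frac{\bar\varrho(u+th)}t\le\delta\quad\Longrightarrow\quad\liminf_{t\downarrow0}\frac{d(u+th,S)}t\le\varepsilon.$$

No linear relation between $\varepsilon$ and $\delta$ is required.

We next describe constraint sets that give rise to chains. For the rest of this section $X$ is a Hilbert space.

**Definition 3.3.** Let $A=A_0\supseteq\dots\supseteq A_k\supseteq A_{k+1}=\emptyset$ be closed sets with $a\in A_k$, and put $\lambda_j(u):=\min\{1,d(u,A_{j+1})\}$. They form a *conical flag* at $a$ if there are $\kappa,\delta>0$ such that, for $0\le j\le k$ and $u\in(A_j\setminus A_{j+1})\cap B(a,\delta)$, the set $A_j$ is a $C^1$ submanifold near $u$ and
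$$|d(u+h,A_i)-d(h,T(A_i,u))|\le\frac{\kappa\|h\|^2}{\lambda_j(u)}\quad\forall h\in X,\ 0\le i\le j. \tag{3.2}$$
The flag is *semialgebraic* if $\dim X<\infty$, the sets $A_i$ are semialgebraic, and these submanifolds are analytic.

Every tail $A_i\supseteq\dots\supseteq A_k$ of a conical flag is a conical flag. Note that the left side of (3.2) never exceeds $\|h\|$.

**Proposition 3.4.**

(i) *Let $X$ be a space of all real matrices of a given size, or of all Hilbert–Schmidt operators between two Hilbert spaces. Let $M_q$ be the set of elements of rank at most $q$. If $a\in M_r$, then $M_r\supseteq M_{r-1}\supseteq\dots\supseteq M_{\operatorname{rank}a}$ is a conical flag at $a$. It is semialgebraic in the matrix case.*

(ii) *A finite union of convex polyhedra in $\mathbb R^m$ agrees, near each of its points, with the largest member of a semialgebraic conical flag.*

*Proof.* (i) At $u=0$ the left side of (3.2) vanishes, since the sets are cones. Let $u$ have rank $s\ge1$ and smallest positive singular value $\sigma$. In singular bases write $u=\operatorname{diag}(\Sigma,0)$, and split $h$ into the corresponding blocks. If $\|h\|\le\sigma/2$, then
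$$\operatorname{rank}(u+h)=s+\operatorname{rank}(h_{22}-c(h)),\qquad c(h):=h_{21}(\Sigma+h_{11})^{-1}h_{12}.$$
Here $\|c(h)\|\le2\|h\|^2/\sigma$, and $c(h)$ does not depend on $h_{22}$. Thus $M_s$ is an analytic graph near $u$.

For $q\ge s$ put $T_q:=\{h:\operatorname{rank}h_{22}\le q-s\}$. A point $h'$ of either $M_q-u$ or $T_q$ with $\|h'\|\le\sigma/2$ lies within $2\|h'\|^2/\sigma$ of the other set. Both sets contain $0$, so distances from $h$ can be computed using points of norm at most $2\|h\|$. Therefore
$$|d(u+h,M_q)-d(h,T_q)|\le8\|h\|^2/\sigma$$
for $\|h\|\le\sigma/4$, and trivially for larger $h$. In particular $T_q=T(M_q,u)$, a known formula [17].

If $s>\operatorname{rank}a$, then $\sigma\ge d(u,M_{s-1})$. If $s=\operatorname{rank}a$, then $\sigma$ is bounded away from zero near $a$. This proves (3.2).

(ii) After translation and localization, $a=0$ and $A$ is a finite union of polyhedral cones. Their defining hyperplanes cut $\mathbb R^m$ into a fan of closed cells. Let $A_i$ be the union of the cells contained in $A$ that have dimension at most $m-i$. The flag ends with the smallest cell, which is a subspace.

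A point $u\in A_j\setminus A_{j+1}$ lies in the relative interior of a cell $P$ of dimension $m-j$, and $A_j$ agrees with $P$ near $u$. If a cell $P'$ misses $u$, then $P\cap P'\subseteq A_{j+1}$. Hoffman's error bound gives
$$\lambda_j(u)\le d(u,P\cap P')\le c\,d(u,P'),$$
with one constant $c$ for all pairs of cells. A ray from $u$ that starts in a cell and later leaves it exits through a face that misses $u$. Hence $A_i$ and $u+T(A_i,u)$ agree on $B(u,\lambda_j(u)/c)$, and (3.2) holds with $\kappa=2c$. □

Given a conical flag at $a$, a $C^1$ map $g:X\to Y$ and a closed convex set $K\subseteq Y$ containing $g(a)$, consider
$$0\in g(x)-K\quad\text{subject to } x\in A_i. \tag{GCE$_i$}$$
The solution sets $S_i=A_i\cap g^{-1}(K)$ form a chain. For $u\in S_i$ near $a$, put
$$\Lambda_i(u;h):=d\big(Dg(u)h,T(K,g(u))\big)+d(h,T(A_i,u)).$$
By (3.2) and the convexity of $K$, the residual $\varrho_i$ of (GCE$_i$) satisfies
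$$\lim_{t\downarrow0}\varrho_i(u+th)/t=\Lambda_i(u;h). \tag{3.3}$$
We identify (GCE$_0$) with (GCE). Since $g$ is Lipschitz near $a$, there is $c_0$ such that
$$\bar\varrho\le\varrho\le c_0\bar\varrho\quad\text{near } a. \tag{3.4}$$

**Proposition 3.5.** *If (GCE$_1$), …, (GCE$_k$) are metrically subregular at $a$, then (GCE$_0$) is subsmooth along the chain $(S_j)$ at $a$.*

*Proof.* The hypothesis gives $c\ge1$ such that $\ell_j(u)\le c\lambda_j(u)$ for all $j$ and all $u\in S$ near $a$. For $u\in S_j\setminus S_{j+1}$ and $\|h\|\le\delta\ell_j(u)$, the right side of (3.2) is therefore at most $\kappa c\delta\|h\|$. Put
$$\eta(\delta):=\sup\{\|Dg(x)-Dg(x')\|:x,x'\in B(a,2\delta)\},$$
which tends to $0$ with $\delta$.

Let $u\in S\setminus S_1$ be near $a$. The set $D_c^*F(u,0)(v^*)$ equals $\{Dg(u)^*v^*\}$ if $v^*\in N_c(K,g(u))$, and is empty otherwise. Since $g(x)-y\in K$, the left side of the first inequality in (3.1) is at most $\eta(\delta)\|x-u\|$. Also $N_c(A,u)=T(A,u)^\perp$, so
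$$\langle w^*,x'-u\rangle\le d(x'-u,T(A,u))\le\kappa c\delta\|x'-u\|.$$
This proves (a).

For (b) we may assume $u\notin S_{j+1}$, since otherwise $h=0$. Apply (3.2) to $h$ and $th$, and use the convexity of $K$. This gives
$$\varrho(u+th)\le t\varrho(u+h)+2(\kappa c\delta+\eta(\delta))\,t\|h\|.$$
Together with (3.4), this proves (b). □

## 4. Main Results

We first treat necessary and sufficient conditions on a neighborhood of $a$ in $S$. We then give the criterion at one point, and finish with examples.

### 4.1. Necessary Conditions for Metric Subregularity

**Theorem 4.1.** *Let $X,Y$ be Banach spaces and let (GCE) be metrically subregular at $a$. Then the Fréchet form of (1.2) holds with one constant at all solutions near $a$, and the uniform Abadie condition holds on $S$ near $a$.*

*Proof.* The first assertion is [1, Theorem 4.1]; see also [6, Proposition 4.1]. For the second, let $\tau$ satisfy (1.1). If $x,x'$ are near $a$ and $y\in F(x')$, then
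$$d(x,S)\le\|x-x'\|+\tau\big(\|y-b\|+d(x,A)+\|x-x'\|\big).$$
Since $d((x,b),\mathrm{Gr}(F))\le\|x-a\|$, only points $x'$ near $a$ matter in computing this distance. Thus $d(x,S)\le(1+\tau)\bar\varrho(x)$ near $a$, which implies the uniform Abadie condition. □

### 4.2. Sufficient Conditions for Metric Subregularity

**Theorem 4.2.** *Let $X,Y$ be Banach spaces and let (GCE) be subsmooth at $a\in S$ along a chain $S_0\supseteq\dots\supseteq S_k$. Suppose that*

(i) *for some $\tau>0$, inclusion (1.2) holds at every $u\in\mathrm{bd}(S)\setminus S_1$ near $a$;*

(ii) *the uniform Abadie condition holds on $S_1$ near $a$.*

*Then (GCE) is metrically subregular at $a$. Moreover, for every $\tau'>\tau$ there is $\delta>0$ such that*
$$d(x,S)\le\tau'\varrho(x)\quad\text{whenever } x\in B(a,\delta)\text{ and } d(x,S)\le\delta\ell_0(x). \tag{4.1}$$
*If $X$ is Asplund, the Fréchet form of (1.2) suffices in (i).*

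*Proof.* **Step 1: proof of (4.1).** Suppose that (4.1) fails. Then there are $x_n\to a$ with
$$d_n:=d(x_n,S)>\tau'\varrho(x_n),\qquad d_n\le\ell_0(x_n)/n.$$
Choose $y_n\in F(x_n)$ and $x_n'\in A$ with $\|y_n-b\|+\|x_n-x_n'\|\le d_n/\tau'$. Lemma 2.1, with $\beta_n\to1$, gives $u_n\in\mathrm{bd}(S)$ and unit normals $u_n^*$ such that
$$\|x_n-u_n\|\le d_n/\beta_n,\qquad\langle u_n^*,x_n-u_n\rangle\ge\beta_nd_n.$$
In the Asplund case we take Fréchet normals. We have $u_n\to a$ and $d_n=o(\ell_0(u_n))$. In particular, $u_n\notin S_1$ for large $n$.

By (i), $u_n^*=\tau(p_n^*+w_n^*)$ with $p_n^*\in D_c^*F(u_n,b)(v_n^*)$, $\|v_n^*\|\le1$ and $w_n^*\in N_c(A,u_n)\cap B_{X^*}$. Then $\|p_n^*\|\le1+1/\tau$. Applying (3.1) to $(p_n^*,v_n^*)/(1+1/\tau)$ and to $w_n^*$ gives
$$\langle p_n^*,x_n-u_n\rangle\le\|y_n-b\|+o(d_n),\qquad\langle w_n^*,x_n-u_n\rangle\le\|x_n-x_n'\|+o(d_n).$$
Hence $\beta_nd_n\le(\tau/\tau')d_n+o(d_n)$, a contradiction.

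**Step 2: bad sequences.** Call a sequence $x_n\to a$ in $X\setminus S$ *bad* if $\bar\varrho(x_n)=o(d(x_n,S))$. Say that it has *depth* $j\in\{0,\dots,k\}$ if
$$d(x_n,S_j)=O(d(x_n,S)),\qquad d(x_n,S)=o(\ell_j(x_n)).$$
Every bad sequence has a subsequence with a depth. Indeed, arrange that all the ratios $d(x_n,S_i)/d(x_n,S)$ converge in $[1,\infty]$, and take the last index with a finite limit.

No bad sequence has depth $0$. If one did, we could choose $(x_n',y_n)\in\mathrm{Gr}(F)$ with $\|x_n'-x_n\|+\|y_n-b\|=o(d(x_n,S))$. Then $\varrho(x_n')=o(d(x_n',S))$ and $0<d(x_n',S)=o(\ell_0(x_n'))$, contrary to (4.1).

**Step 3: reduction of the depth.** Suppose that (GCE) is not metrically subregular at $a$. Since $\bar\varrho\le\varrho$, bad sequences exist. Take one, $(x_n)$, of least possible depth $j$. By Step 2, $j\ge1$.

Apply Lemma 2.2 to $x_n$ and the set $S_j$. We obtain $u_n\in S_j$ such that, with $h_n=x_n-u_n$ and $\rho_n=\|h_n\|$,
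$$d(x_n,S)\le\rho_n\le c\,d(x_n,S),\qquad d(u_n+th_n,S_j)\ge\tfrac12t\rho_n\quad(0\le t\le1), \tag{4.2}$$
where $c$ does not depend on $n$. Thus $u_n\to a$, $\rho_n=o(\ell_j(u_n))$ and $\bar\varrho(u_n+h_n)=o(\rho_n)$. By Definition 3.1(b),
$$\varepsilon_n:=\sup_{0<t\le1}\frac{\bar\varrho(u_n+th_n)}{t\rho_n}\to0.$$

Consider the continuous functions
$$\varphi_n(t):=\frac{d(u_n+th_n,S)}{t\rho_n},\qquad 0<t\le1.$$
By (4.2), $\varphi_n(1)\ge1/c$. By (ii), $\eta_n:=\liminf_{t\downarrow0}\varphi_n(t)\to0$. Put $\theta_n:=\sqrt{\varepsilon_n}+\eta_n+1/n$. For large $n$ we have $\eta_n<\theta_n<1/c$, so there is $t_n\in(0,1)$ with $\varphi_n(t_n)=\theta_n$.

The points $z_n:=u_n+t_nh_n$ lie outside $S$, converge to $a$, and satisfy
$$\frac{\bar\varrho(z_n)}{d(z_n,S)}\le\frac{\varepsilon_n}{\theta_n}\to0,\qquad\frac{d(z_n,S_j)}{d(z_n,S)}\ge\frac1{2\theta_n}\to\infty.$$
So $(z_n)$ is bad and has a subsequence of depth less than $j$. This contradicts the choice of $j$. □

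For $k=0$, condition (ii) is void and $\ell_0\equiv1$. Then (4.1) bounds the modulus by $\tau$ under the hypotheses of [1, Theorem 4.3] or [1, Theorem 4.4]. For $k\ge1$, the proof gives an explicit constant only in the region described in (4.1).

Theorems 4.1 and 4.2 combine into a characterization.

**Corollary 4.3.** *Let $X$ be Asplund, let $Y$ be Banach, and let (GCE) be subsmooth along a chain at $a$. Then (GCE) is metrically subregular at $a$ if and only if, near $a$, the Fréchet form of (1.2) holds on $S\setminus S_1$ with one constant and the uniform Abadie condition holds on $S_1$.*

For conical flags, subsmoothness along the chain does not have to be assumed.

**Theorem 4.4.** *Let $(A_i)$ be a conical flag at $a$ in a Hilbert space $X$. Let $g$ be a $C^1$ map into a Banach space $Y$, and let $K\ni g(a)$ be closed and convex. Suppose that there are $\tau,\delta>0$ such that, for $i=0,\dots,k$,*
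$$d(h,T(S_i,u))\le\tau\Lambda_i(u;h)\quad\forall u\in S_i\cap B(a,\delta),\ h\in X. \tag{4.3}$$
*Then all the equations (GCE$_i$) are metrically subregular at $a$. If $\dim X<\infty$, the converse holds.*

*Proof.* By induction on the length of the flag, we may assume that the equations with $i\ge1$ are metrically subregular. Proposition 3.5 then applies. It remains to check (i) and (ii) of Theorem 4.2.

Let $u\in S\setminus S_1$ be near $a$ and let $u^*\in\widehat N(S,u)\cap B_{X^*}$. For every $h$,
$$\langle u^*,h\rangle\le d(h,T(S,u))\le\tau\Lambda_0(u;h).$$
Here $T(A,u)$ is a subspace, so $\Lambda_0(u;\cdot)$ is continuous and sublinear. The sum and chain rules of convex analysis give
$$u^*\in\tau\Big(Dg(u)^*\big(N_c(K,g(u))\cap B_{Y^*}\big)+T(A,u)^\perp\cap B_{X^*}\Big).$$
This is the Fréchet form of (1.2).

Condition (ii) follows from (3.3), (3.4), (4.3) and the inequality
$$\liminf_{t\downarrow0}d(u+th,S)/t\le d(h,T(S,u)).$$
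In finite dimensions this inequality is an equality, for each of the sets $S_i$. The converse therefore follows by applying the error bound of (GCE$_i$) at $u+th$, dividing by $t$ and using (3.3). □

### 4.3. A Criterion at One Point

In this subsection $X$ and $Y$ are Euclidean, $(A_i)$ is a semialgebraic conical flag at $a$, $K=\{0\}$, and $g$ is analytic near $a$. Put $L:=Dg(a)$ and
$$\gamma_i:=\inf\big\{\tau>0:\ d(h,T(S_i,a))\le\tau\big(\|Lh\|+d(h,T(A_i,a))\big)\ \ \forall h\in X\big\},$$
with $\inf\emptyset=+\infty$. This is the contingent analogue of the constant in [1, Theorem 4.6].

We use two observations on rescaling.

**(R1)** Let $u_n\in A_j\setminus A_{j+1}$, $u_n\to a$ and $0<t_n=o(\lambda_j(u_n))$. By (3.2), for $i\le j$ the sequences $(A_i-u_n)/t_n$ and $T(A_i,u_n)$ have the same limits along subsequences. These limits are cones.

**(R2)** Suppose that the equations with $i\ge1$ are metrically subregular. Let $x_n\to a$, $0<t_n\to0$ and $d(x_n,S)=O(t_n)$. Along a subsequence there is $j$ such that $d(x_n,A_j)=O(t_n)$ and $d(x_n,A_{j+1})/t_n\to\infty$. Since $\|g(x_n)\|=O(t_n)$, for large $n$ there are $u_n\in S_j\setminus S_{j+1}$ with
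$$\|u_n-x_n\|=O(t_n),\qquad t_n=o(\lambda_j(u_n)).$$

Call a nonempty closed set $C\subseteq X$ *$\tau$-regular* if
$$d(h,C\cap\ker L)\le\tau(\|Lh\|+d(h,C))\quad\forall h\in X. \tag{4.4}$$
This property is preserved by dilations and by translations along $\ker L$. It also passes to nonempty limits $C_n\to C$, because nearest points to $h$ in $C_n\cap\ker L$ are bounded and cluster in $C\cap\ker L$.

**Lemma 4.5.** *Suppose that the equations with $i\ge1$ are metrically subregular at $a$ and that $\gamma_0<\tau<\infty$. If $u_n\in S_j\setminus S_{j+1}$, $u_n\to a$ and $T(A,u_n)\to C$, then $C$ is $\tau$-regular.*

*Proof.* We use downward induction on $j$. For $j=k$, choose $0<s_n\to0$ with $\|u_n-a\|=o(s_n)$. Applying (R1) at $u_n$ and at $a$ gives
$$C=\lim(A-u_n)/s_n=T(A,a).$$
This cone is $\tau$-regular, because $\gamma_0<\tau$ and $T(S,a)\subseteq T(A,a)\cap\ker L$.

Let $j<k$ and put $s_n:=\lambda_j(u_n)$, which tends to $0$. Apply (R2) to $u_n$ and $s_n$. Along a subsequence we obtain $j'>j$ and $v_n\in S_{j'}\setminus S_{j'+1}$ such that $s_n=o(\lambda_{j'}(v_n))$ and
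$$(u_n-v_n)/s_n\to w,\qquad(A-v_n)/s_n\to C'.$$
By (R1) and the induction hypothesis, $C'$ is $\tau$-regular. Since $g(u_n)=g(v_n)=0$, we have $Lw=0$. Thus
$$D:=C'-w=\lim(A-u_n)/s_n$$
is $\tau$-regular. Passing to the limit in (3.2) gives $|d(h,D)-d(h,C)|\le\kappa\|h\|^2$ for all $h$. Hence $\mu D\to C$ as $\mu\to\infty$, and $C$ is $\tau$-regular. □

**Theorem 4.6.** *Let $X,Y$ be Euclidean spaces, let $(A_i)_{i=0}^k$ be a semialgebraic conical flag at $a$, and let $g$ be analytic near $a$ with $g(a)=0$. The following statements are equivalent:*

(i) *for every $i$, the equation $g(x)=0$ subject to $x\in A_i$ is metrically subregular at $a$;*

(ii) *$\gamma_i<\infty$ for every $i$.*

*When they hold, the modulus of the $i$-th equation is exactly $\gamma_i$.*

*Proof.* The end of the proof of Theorem 4.4, with $u=a$, shows that the $i$-th modulus is at least $\gamma_i$. By induction on the length of the flag, it remains to prove the following assertion: if the equations with $i\ge1$ are metrically subregular and $\gamma_0<\tau<\tau'<\infty$, then the set
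$$\mathcal B:=\{x:d(x,S)>\tau'\varrho(x)\}$$
does not accumulate at $a$. Suppose that it does, and write $d(x):=d(x,S)$.

**Step 1: choice of a scale.** First,
$$d(x)/\|x-a\|\to0\quad\text{as } x\to a \text{ in } \mathcal B. \tag{4.5}$$
Indeed, suppose that $(x-a)/\|x-a\|\to h$ along such a sequence. By (2.1), the ratio in (4.5) tends to $\alpha:=d(h,T(S,a))$. The ratio $\varrho(x)/\|x-a\|$ tends to $\beta:=\Lambda_0(a;h)$. Then $\tau'\beta\le\alpha\le\tau\beta$, so $\alpha=0$.

We claim that there are $x_n\in\mathcal B$ with $x_n\to a$ and
$$d(x)\le2d(x_n)\quad\forall x\in\mathcal B\cap B(x_n,n\,d(x_n)). \tag{4.6}$$
Fix $n$. By (4.5), choose $\rho\in(0,1/n)$ such that $n\,d(x)\le\|x-a\|/2$ on $\mathcal B\cap B(a,\rho)$. Start with $z_0\in\mathcal B\cap B(a,\rho/4)$. Whenever $z_i$ fails to have property (4.6), choose $z_{i+1}\in\mathcal B$ with
$$\|z_{i+1}-z_i\|<n\,d(z_i),\qquad d(z_{i+1})>2d(z_i).$$
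Summation gives $\|z_i-a\|\le\|z_0-a\|+n\,d(z_i)$. If $z_i\in B(a,\rho)$, it follows that $\|z_i-a\|<\rho/2$, and hence $z_{i+1}\in B(a,\rho)$. All the points thus stay in $B(a,\rho)$. Since $d(z_i)$ at least doubles at each step, the process stops. We take its last point as $x_n$.

**Step 2: passage to the limit.** Put $t_n:=d(x_n)$ and choose $j$ and $u_n$ by (R2). Set
$$\Gamma_n:=\frac{A-u_n}{t_n},\qquad Z_n:=\frac{S-u_n}{t_n},\qquad g_n(h):=\frac{g(u_n+t_nh)}{t_n}.$$
Then $g_n\to L$ in $C^1$ on bounded sets. Along a subsequence,
$$\Gamma_n\to C,\qquad(A_1-u_n)/t_n\to C_1,\qquad Z_n\to Z,\qquad(x_n-u_n)/t_n\to z.$$
By (R1) and Lemma 4.5, $C$ is a $\tau$-regular cone. The set $C_1$ is a cone if $j\ge1$ and is empty if $j=0$. Intersecting $S$ with a small closed ball about $a$ does not change the limit $Z$, so $C$ and $Z$ are definable by Lemma 2.3.

Put $H:=C\cap\ker L$. We have
$$Z\subseteq H,\qquad d(z,Z)=1,\qquad\|Lz\|+d(z,C)\le1/\tau'. \tag{4.7}$$
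We will show that $Z=H$. Then (4.4) and (4.7) give $1\le\tau/\tau'$, the desired contradiction.

Metric subregularity of (GCE$_1$) gives
$$H\cap C_1\subseteq Z, \tag{4.8}$$
which is trivial if $k=0$. If $h\in H\setminus Z$, then $u_n+t_nh$ belongs to $\mathcal B\cap B(x_n,nt_n)$ for large $n$. Hence (4.6) yields
$$d(h,Z)\le2\quad\forall h\in H. \tag{4.9}$$

**Step 3: tangent spaces on $W:=H\setminus C_1$.** Fix $p\in W$. There is a ball about $p$ in which, for large $n$, each $\Gamma_n$ is an analytic submanifold. By (3.2), for some $\kappa'$ independent of $n$,
$$|d(q+h,\Gamma_n)-d(h,T(\Gamma_n,q))|\le\kappa'\|h\|^2\quad\forall h\in X \tag{4.10}$$
at every point $q$ of $\Gamma_n$ in that ball.

Suppose that $q_n\in\Gamma_n$ converge, along a subsequence, to a point $q$ of the ball. Every cluster subspace $T'$ of $T(\Gamma_n,q_n)$ satisfies
$$|d(q+h,C)-d(h,T')|\le\kappa'\|h\|^2\quad\forall h\in X. \tag{4.11}$$
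Thus $T'=T(C,q)=:T_q$. It follows that $T_q$ is a subspace and that $T(\Gamma_n,q_n)\to T_q$. The same argument applied to (4.11) shows that $q\mapsto T_q$ is continuous on $C$ near $p$.

Put $E_p:=T_p\cap\ker L$ and $m(p):=\dim E_p$. Clearly $T(H,p)\subseteq E_p$. For $v\in T_p$, apply (4.4) at $p+tv$, divide by $t$ and use (4.11). This gives
$$d(v,T(H,p))\le\tau\|Lv\|.$$
Hence $T(H,p)=E_p$, and all nonzero singular values of $L|_{T_p}$ are at least $1/\tau$. Since $T_p$ depends continuously on $p$, the function $m$ is locally constant on $W$. The remark after Lemma 2.3 also gives
$$\dim(H\cap U)\ge m(p)\quad\text{for every open ball } U\ni p. \tag{4.12}$$

**Step 4: an alternative.** We show that each $p\in W$ lies in an open ball $U$ such that
$$\text{either}\quad H\cap U=Z\cap U\quad\text{or}\quad\dim(Z\cap U)<m(p). \tag{4.13}$$
Let $\pi_1:X\to E_p$ and $\pi_2:Y\to L(T_p)$ be the orthogonal projections. Define
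$$\Phi_n(q):=(\pi_1(q-p),\pi_2g_n(q)),\qquad\Phi(q):=(\pi_1(q-p),\pi_2Lq).$$
Then $\Phi(p)=0$, and $\Phi_n\to\Phi$ in $C^1$ on bounded sets. The linear part of $\Phi$ maps $T_p$ isomorphically onto $E_p\times L(T_p)$.

By Step 3 and (4.10), the tangent spaces and chord directions of $\Gamma_n\cap B(p,2\rho)$ are as close to $T_p$ as we wish when $\rho$ is small and $n$ is large. We can therefore fix $\rho,c>0$ such that, for large $n$, the restriction of $\Phi_n$ to $\Gamma_n\cap B(p,2\rho)$ is an analytic local diffeomorphism satisfying
$$\|\Phi_n(q)-\Phi_n(q')\|\ge c\|q-q'\|. \tag{4.14}$$

Let $O$ be the open ball of radius $c\rho/2$ about $0$ in $E_p\times L(T_p)$. Choose $p_n\in\Gamma_n$ with $p_n\to p$, so that $\Phi_n(p_n)\to0$. By (4.14), for large $n$ no point of $\Gamma_n$ at distance $\rho$ from $p$ is mapped into $O$. Thus $O\cap\Phi_n(\Gamma_n\cap B(p,\rho))$ is nonempty, open and closed in $O$, and so equals $O$. It follows that
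$$V_n:=\{q\in\Gamma_n\cap B(p,\rho):\Phi_n(q)\in O\cap(E_p\times\{0\})\}$$
is a connected analytic manifold of dimension $m(p)$. With $U:=B(p,\min\{\rho,c\rho/2\})$, we have $Z_n\cap U\subseteq V_n$.

Suppose first that $g_n$ vanishes identically on $V_n$ for infinitely many $n$. Given $q\in H\cap U$, choose $q_n\in\Gamma_n$ with $q_n\to q$, and $q_n'\in V_n$ with $\Phi_n(q_n')=\Phi(q)$. By (4.14), $q_n'\to q$. Since $q_n'\in Z_n$ for infinitely many $n$, we get $q\in Z$. This is the first alternative.

Otherwise, for all large $n$, the identity theorem shows that $Z_n\cap U$ is nowhere dense in $V_n$. Being definable, it has dimension less than $m(p)$. Lemma 2.3 gives the second alternative.

**Step 5: conclusion.** Let $W^+$ and $W^-$ be the sets of points at which the first and the second alternative hold, respectively. They cover $W$, and they are disjoint by (4.12). Both are open in $W$, because $m$ is locally constant. The set $W$ is invariant under positive dilations, and rays are connected. Hence $W^-$ and $m$ are invariant under positive dilations.

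Suppose that $p\in W^-$. Choose an open ball $U\ni p$ such that $H\cap U\subseteq W^-$ and $m$ is constant on $H\cap U$. For every $\mu>0$, each point of $Z\cap\mu U$ then belongs to $W^-$, and $m$ takes the value $m(p)$ there. Therefore
$$\dim\big((Z/\mu)\cap U\big)<m(p).$$
Since $Z\subseteq H$ and $H$ is a cone, (4.9) shows that $Z/\mu\to H$ as $\mu\to\infty$. Lemma 2.3 gives $\dim(H\cap U)<m(p)$, contrary to (4.12).

Thus $W=W^+\subseteq Z$. With (4.8), this proves $Z=H$. □

### 4.4. Examples

**Example 4.7 (a singular solution set).** On $\mathbb R^{m\times m}$ with the Frobenius norm, let $g(x)=x+x^T+x^Tx$, $A=M_r$ and $a=0$, where $2\le r\le m-2$. The solutions are the matrices $x$ of rank at most $r$ for which $I+x$ is orthogonal.

Here $Lh=h+h^T$. Let $\Sigma_q$ be the set of skew-symmetric matrices of rank at most $q$. The curves $e^{th}-I$ with $h\in\Sigma_q$ show that $T(M_q\cap g^{-1}(0),0)=\Sigma_q$. The cone $\Sigma_r$ is not convex, so [1, Theorem 4.3] does not apply.

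The nonzero singular values of a skew-symmetric matrix $h'$ occur in equal pairs. Its canonical form thus gives $d(h',\Sigma_q)\le\sqrt2\,d(h',M_q)$. Taking $h'=(h-h^T)/2$, we obtain
$$d(h,\Sigma_q)\le\tfrac{1+\sqrt2}2\|Lh\|+\sqrt2\,d(h,M_q)\quad\text{for all } h \text{ and } q.$$
By Theorem 4.6, the equation is metrically subregular with modulus at most $\sqrt2$. For odd $r$, a skew-symmetric $h$ of rank $r+1$ shows that the modulus equals $\sqrt2$.

**Example 4.8 (the smaller members of a flag must be tested).** In $\mathbb R^3$, let
$$A=\{x:x_2x_3=0\},\qquad g(x)=(x_2+x_3-\varphi(x_1),\,x_2^2),\qquad K=\{0\},$$
where $\varphi$ is $C^1$, $\varphi(0)=\varphi'(0)=0$, and $\varphi>0$ elsewhere. Then $S=\{(s,0,\varphi(s)):s\in\mathbb R\}$.

At a solution $u$ with $s\ne0$,
$$d(h,T(S,u))\le|h_2|+|h_3-\varphi'(s)h_1|\le2\Lambda_0(u;h).$$
At $u=0$ the same bound follows from $|h_2|+|h_3|\le|h_2+h_3|+2\min\{|h_2|,|h_3|\}$. So (4.3) holds for $i=0$ at every solution.

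However, the point $(s,\varphi(s),0)$ has residual $\varphi(s)^2$ and distance at least $\varphi(s)$ from $S$. Metric subregularity at $0$ therefore fails. The choice $\varphi(s)=s^2$ shows that the condition for $A_1=\{x:x_2=x_3=0\}$ cannot be omitted from Theorem 4.4 or Theorem 4.6, even for polynomial data.

This example also shows that the radius in Definition 3.1(a) has the optimal order. Given a nonnegative function $\psi(t)=o(t)$, choose $\varphi$ with $\varphi(s)\ge\sup_{0<t\le2|s|}\psi(t)$ for small $s\ne0$, and take the chain $S\supseteq\{0\}$. Within distance $\varphi(s)$ of $(s,0,\varphi(s))$, the set $A$ is a plane. Hence (a) holds with radius $\psi(\ell_0(u))$ in place of $\delta\ell_0(u)$. Property (b) holds because $A$ is a cone and $g$ is $C^1$. Conditions (i) and (ii) of Theorem 4.2 follow from (4.3), as in the proof of Theorem 4.4.

**Example 4.9 (condition (1.2) does not suffice at singular points).** In $\mathbb R^2$, let $A=\{x:x_1x_2=0\}$, $F(x)=\{x_2^2\}$ and $b=0$. Then $S$ is the first coordinate axis, and the equation is subsmooth at $0$ along $S\supseteq\{0\}$. At every solution $N_c(S,u)\subseteq N_c(A,u)$, so (1.2) holds with $\tau=1$. The points $(0,t)$ violate (1.1). Thus the uniform Abadie condition on $S_1$ cannot be replaced by (1.2).

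**Example 4.10 (smoothness does not suffice in Theorem 4.6).** Let $A=X=\mathbb R$, and let $g$ be a $C^\infty$ function with zero set $\{0\}\cup\{\pm1/n:n\ge1\}$. Then $T(S,0)=\mathbb R$, so $\gamma_0=0$. All derivatives of $g$ vanish at $0$, while the midpoint of $[1/(n+1),1/n]$ has distance $1/(2n(n+1))$ from $S$. Hence (1.1) fails.
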